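# RECONCILING $C_p$ AND MARGINAL LIKELIHOOD FOR SPLINELIKE SMOOTHERS

Claude

*Autonomous unpublished manuscript*

The parameter of a splinelike smoother $(I+\lambda K)^{-1}$ is usually chosen either by $C_p$, which is unstable, or by marginal likelihood (GML), which is biased when its prior is wrong. We maximize the same normal-theory likelihood over all mixtures of the smoothers $(I+\lambda K^2)^{-1}$. This is a convex problem. For known $\sigma^2$ the resulting fit is a 2-Lipschitz function of the data, and on every data set its $C_p$ statistic is no larger than that of any mixture of the original smoothers. With normal errors and any regression function, its total squared error risk exceeds that of the best such mixture by $O(\sigma^2J\log n)$, where $J$ is the number of octaves occupied by the positive eigenvalues of $K$. For equally spaced cubic splines this is $O(\sigma^2\log^2n)$. In that case no estimator improves on the order, and the exponent 2 in $K^2$ cannot be lowered. We also allow for an estimated $\sigma^2$, and bound the excess risk of ordinary GML in terms of a likelihood ratio statistic.

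*Key words and phrases.* Empirical Bayes, $C_p$, GML, oracle inequality, Pick functions, smoothing splines.

## 1. Introduction

A statistician fitting a smoothing spline has two standard ways of letting the data decide how much to smooth. One is to minimize $C_p$, an unbiased estimate of prediction risk [Mallows (1973)]. The other, generalized maximum likelihood or GML, treats the regression function as random and maximizes the marginal likelihood [Wahba (1985)].

Efron (2001) placed the two methods in a common geometry and found a flaw in each. $C_p$ aims at the right target but suffers from "reversals," data sets for which the correct smoothing parameter is locally the worst choice. GML is steadier, but it aims at the wrong target when the prior is wrong. He also showed that $C_p$ is itself maximum likelihood, though in an implausible sampling model.

Can a believable likelihood be both stable and correctly aimed? We show that it can, if we stop insisting on a single smoothing parameter. Let the smoothers of interest be $(I+\lambda K)^{-1}$. The *mixture GML* estimate maximizes the usual marginal likelihood over the convex hull of the smoothers $(I+\lambda K^2)^{-1}$. For known $\sigma^2$ it has four properties.

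1. On every data set its $C_p$ statistic is at most that of every $(I+\lambda K)^{-1}$, including the one that $C_p$ selects, and of every mixture of them. The same holds for each of Efron's criteria between GML and $C_p$ (Theorem 1).
2. It solves a strictly convex problem, and the fitted vector is a 2-Lipschitz function of the data (Theorem 2).
3. Under normal errors, for every regression function, its total squared error risk is at most that of the best mixture plus $O(\sigma^2J\log n)$. Here $J$ counts the octaves occupied by the positive eigenvalues of $K$ (Theorem 3).
4. For equally spaced cubic splines this remainder is of order $\sigma^2\log^2n$, which is the minimax order. Replacing $K^2$ by a lower power can inflate the risk by a power of $n$ (Theorems 4 and 5).

The construction comes from two features of Efron's geometry. If $b$ is the vector of eigenvalues of the residual matrix, then the natural parameter is proportional to $b$ for GML and to $b^2$ for $C_p$. So the likelihood can see what $C_p$ sees, provided its model contains the *squares* of the competing residual matrices. Second, the spline family is straight in the expectation parameter $1/b$, though curved in $b$. Its convex hull turns out to be convex in both.

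Earlier work on the conflict falls into three groups. The first studies the likelihood itself. Wahba (1985) showed that GML can miss the best rate for very smooth functions. Sniekers and van der Vaart (2015) obtain adaptation over twice as wide a smoothness range for risk-based tuning as for likelihood tuning, which anticipates our exponent 2. Serra and Krivobokova (2017) estimate the order of the spline as well, and Kou and Efron (2002) propose a criterion intermediate between GML and $C_p$. These papers do not give an oracle inequality with leading constant 1 for all signals.

The second group sets likelihood aside. Kneip (1994) bounds the excess risk of $C_p$ by a multiple of the square root of the oracle risk, plus a constant. Bellec and Yang (2020) reduce this to $O(\sigma^2)$ by aggregation. Their benchmark is the best *single* smoother, and against it their remainder is smaller than ours. The best mixture, however, can beat the best single smoother by order $n\sigma^2$ (Remark C). For mixtures of $M$ arbitrary linear smoothers, the known remainders have order $M$, or roughly $\sqrt n$ for large $M$ and bounded signals; see Bellec (2018) and Peng (2026).

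Closest to this paper is the third group, on monotone shrinkage [Beran and Dümbgen (1998)]. Ma, Foster and Stine (2014) observed that marginal likelihood and $C_p$ have the same minimizer over all monotone shrinkers, and obtained a remainder of order $\sqrt n$. Our model is much smaller, and the two minimizers differ on it. An inequality takes the place of their identity, and the remainder becomes polylogarithmic for splines.

Section 2 describes the mixtures and Section 3 compares the likelihood fit with $C_p$. Stability, risk and lower bounds are the subjects of Sections 4–6. Section 7 treats estimated $\sigma^2$, and Section 8 returns to ordinary GML. Section 9 collects some details and limitations and closes with a summary.

## 2. Splinelike smoothers and their mixtures

We observe $y\sim N(f,\sigma^2I)$, with $\sigma^2$ known until Section 7. The penalty $K$ is any nonnegative definite matrix, with orthonormal eigenvectors forming the columns of $U$. Put

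$$z=U'y/\sigma=g+\varepsilon,\qquad g=U'f/\sigma,\qquad \varepsilon\sim N(0,I). \tag{2.1}$$

Coordinates with eigenvalue zero are left unshrunk by all our smoothers, and we suppress them. The remaining eigenvalues are $0<k_1\le\dots\le k_n$, with $n\ge2$. Products, ratios and powers of vectors are taken coordinatewise, $\sum$ runs over coordinates, and risks are in units of $\sigma^2$.

A *filter* $b\in[0,1]^n$ gives the estimate $(1-b)z$ of $g$. Its degrees of freedom and risk are

$$\nu(b)=\sum(1-b),\qquad R(b,g)=\sum\{b^2g^2+(1-b)^2\}. \tag{2.2}$$

If $b>0$, this is the Bayes rule for independent priors $g_i\sim N(0,1/b_i-1)$, and its Bayes risk is $\nu(b)$. With $w=z^2$, the GML and $C_p$ criteria are, up to constants,

$$G(b)=\sum(bw-\log b),\qquad C(b)=\sum(b^2w-2b). \tag{2.3}$$

Small values are preferred, and $E\,C(b)+n=R(b,g)$. Efron's class interpolates between the two:

$$Q_p(b)=\sum\Big(b^pw-\frac p{p-1}b^{p-1}\Big),\qquad 1<p\le2,\qquad Q_1=G. \tag{2.4}$$

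For $q>0$ define the compact convex set

$$\mathcal M_q=\text{convex hull of }\Big\{\frac{\lambda k^q}{1+\lambda k^q}:\ 0\le\lambda\le\infty\Big\}. \tag{2.5}$$

It contains $0$ and $1$, and its nonzero members have all coordinates positive. The filters of the original smoothers are $b_\lambda=\lambda k/(1+\lambda k)$, so $\mathcal M_1$ consists of their mixtures. Our benchmark is

$$R^*(g)=\min_{b\in\mathcal M_1}R(b,g).$$

**Lemma 1.**

(a) *The prior variances $\{1/b-1:\ b\in\mathcal M_q,\ b\ne0\}$ form a convex cone.*

(b) *If $0\neq b\in\mathcal M_2$ and $0\le\gamma\le1$, then $b^\gamma\in\mathcal M_2$.*

(c) *If $b\in\mathcal M_1$ and $1\le p\le2$, then $b^p$ and $2b-b^2$ belong to $\mathcal M_2$. In particular $\mathcal M_1\subset\mathcal M_2$.*

**Proof.** Let $\mathcal P$ be the class of functions $\varphi:(0,\infty)\to[0,\infty)$ that extend holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}\varphi\ge0$ on the upper half-plane. The Nevanlinna representation [Schilling, Song and Vondraček (2012), Theorem 6.2] says that these are exactly the functions

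$$\varphi(x)=\alpha+\beta x+\int_{(0,\infty)}\frac x{x+t}\,\omega(dt), \tag{2.6}$$

where $\alpha,\beta\ge0$ and $\omega$ is a positive measure integrating $1/(1+t)$. We have $\varphi\le1$ exactly when $\beta=0$ and $\alpha+\omega(0,\infty)\le1$. Hence

$$\mathcal M_q=\{\varphi(k^q):\ \varphi\in\mathcal P,\ \varphi\le1\}.$$

Consider the holomorphic functions $c$ on the slit plane that are nonnegative on $(0,\infty)$ and have $\operatorname{Im}c\le0$ on the upper half-plane. They form a convex cone. The map $\varphi\mapsto1/\varphi-1$ is a bijection onto this cone from the nonzero $\varphi\in\mathcal P$ with $\varphi\le1$. No division by zero occurs in either direction, since by the open mapping theorem a nonconstant function in either class is nonreal off the real axis. This proves (a).

Now let $\varphi\le1$ and let $\zeta$ have argument $\vartheta\in(0,\pi)$. By (2.6), $\varphi(\zeta)$ lies in the sector $0\le\arg\le\vartheta$, and $1-\varphi(\zeta)$ lies in the sector $-\vartheta\le\arg\le0$. It follows that $\varphi(x)^\gamma$, $\varphi(\sqrt x)^p$ and $1-\{1-\varphi(\sqrt x)\}^2$ all belong to $\mathcal P$. They are bounded by 1, which gives (b) and (c). □

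So an average of spline smoothers is itself a normal-theory Bayes rule, and the priors that arise can be added and rescaled. For example, the proof shows that $\mathcal M_1$ contains the Bayes rule for any prior variances

$$\sum_j\theta_j(k+s_j)^{-\alpha_j},\qquad \theta_j,s_j\ge0,\quad 0\le\alpha_j\le1. \tag{2.7}$$

These describe sums of independent Matérn-type components, with arbitrary ranges and with any smoothness up to that of the spline prior.

## 3. The mixture GML estimate

Define

$$\hat b=\hat b(w)=\operatorname*{argmin}_{b\in\mathcal M_2}G(b),\qquad \hat g=(1-\hat b)z. \tag{3.1}$$

The function $G$ is strictly convex on $\mathcal M_2\setminus\{0\}$ and tends to infinity at $0$. So $\hat b$ exists, is unique and is positive, for every $w\ge0$.

Let $e=w-1/\hat b$ be the difference between $w$ and its fitted expectation. This is the gradient of $G$ at $\hat b$. There are three ways to move from $\hat b$ within $\mathcal M_2$. We can move linearly in $b$ toward a point $h$. By Lemma 1(a), we can also move linearly in $1/b$ toward $1/h$, or rescale $1/\hat b-1$ up or down. Differentiating along these paths gives

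$$\langle e,\ h-\hat b\rangle\ge0\qquad\text{for }h\in\mathcal M_2, \tag{3.2}$$

$$\langle e,\ \hat b-\hat b^2/h\rangle\ge0\qquad\text{for }0\ne h\in\mathcal M_2, \tag{3.3}$$

$$\langle e,\ \hat b-\hat b^2\rangle=0. \tag{3.4}$$

The choice $h=0$ in (3.2) shows that

$$\sum\hat bw\le n. \tag{3.5}$$

The *deviance* of $h\in\mathcal M_2$ is $D(h)=G(h)-G(\hat b)$, twice the log likelihood ratio. For $h\neq0$ and $\rho=h/\hat b$,

$$D(h)=\langle e,h-\hat b\rangle+\sum(\rho-1-\log\rho)\ \ge\ \langle e,h-\hat b\rangle+\frac12\sum\frac{(h-\hat b)^2}{\hat b\max(h,\hat b)}. \tag{3.6}$$

Here we have used $\rho-1-\log\rho=\int_1^\rho(t-1)\,dt/t\ge(\rho-1)^2/\{2\max(1,\rho)\}$.

The following comparison involves no probability model.

**Theorem 1.** *For every data set and every $b\in\mathcal M_1$, we have $Q_p(\hat b)\le Q_p(b)$ for all $1\le p\le2$. Moreover,*

$$\sum\frac{(b-\hat b)^2}{\hat b}\ \le\ C(b)-C(\hat b)\ \le\ 2D(b). \tag{3.7}$$

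**Proof.** The case $p=1$ follows from $\mathcal M_1\subset\mathcal M_2$. For $p>1$, Lemma 1 allows $h=b^p$ in (3.2) and $h=\hat b^{2-p}$ in (3.3). Adding the two inequalities gives

$$\langle e,\ b^p-\hat b^p\rangle\ge0. \tag{3.8}$$

Therefore

$$Q_p(b)-Q_p(\hat b)\ge\sum_i\{\psi_i(b_i)-\psi_i(\hat b_i)\},\qquad \psi_i(x)=\frac{x^p}{\hat b_i}-\frac{p}{p-1}x^{p-1}.$$

Since $\psi_i'(x)=px^{p-2}(x/\hat b_i-1)$, every term is nonnegative. When $p=2$ the $i$th term is $(b_i-\hat b_i)^2/\hat b_i$, which gives the left side of (3.7).

For the right side we may assume $b\ne0$. By (3.4),

$$C(b)-C(\hat b)=\langle e,b^2-\hat b\rangle+\sum(b-\hat b)^2/\hat b.$$

Taking $h=2b-b^2$ in (3.2) gives $\langle e,b^2-\hat b\rangle\le2\langle e,b-\hat b\rangle$. Now compare with (3.6), using $\max(b,\hat b)\le1$. □

In Efron's picture the criteria disagree because their level surfaces cross the line of expectations at different angles. Inequality (3.8) says that $\hat b$ is on the favorable side for all the angles $1\le p\le2$ at once.

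## 4. Absence of reversals

Convexity in $b$ already rules out multiple local optima. Convexity in both $b$ and $1/b$ gives a quantitative statement, one that does not involve $n$ or the eigenvalues.

**Lemma 2.** *Let $w,w'\ge0$, $b=\hat b(w)$, $b'=\hat b(w')$ and $\Delta=\sum(b'-b)(w-w')$. Then each of*

$$\sum\frac{(b-b')^2w}{b'},\qquad\sum\frac{(b-b')^2w'}{b},\qquad\sum\frac{(b-b')^2}{bb'} \tag{4.1}$$

*is at most $\Delta$.*

**Proof.** Condition (3.3) at $w$ with $h=b'$, and condition (3.2) at $w'$ with $h=b$, read

$$\sum(bw-1)(1-b/b')\ge0,\qquad\sum(1-b'w')(1-b/b')\ge0.$$

Add them and substitute $bw-b'w'=(b-b')w+b'(w-w')$. This bounds the first sum, and the second follows by symmetry. For the third, add (3.2) at $w$ with $h=b'$ to (3.2) at $w'$ with $h=b$. □

**Theorem 2.** *For any two data vectors $z$ and $z'$,*

$$\|\hat g(z)-\hat g(z')\|\le2\|z-z'\|\qquad\text{and}\qquad\|\hat b(z^2)-\hat b(z'^2)\|\le2\|z-z'\|. \tag{4.2}$$

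**Proof.** Use the notation of Lemma 2, with $v=z-z'$ and $m=(b+b')/2$. Then $\Delta=\sum(b'-b)(z+z')v$. The Cauchy–Schwarz inequality and the first two bounds in (4.1) give

$$\Delta\le\Delta^{1/2}\Big\{\Big(\sum b'v^2\Big)^{1/2}+\Big(\sum bv^2\Big)^{1/2}\Big\},\qquad\text{so}\qquad\Delta\le4\sum mv^2.$$

The third bound in (4.1) now proves the assertion about $\hat b$. We also obtain

$$\langle\hat g(z)-\hat g(z'),v\rangle=\sum(1-m)v^2+\Delta/2\le\sum(1+m)v^2\le2\|v\|^2. \tag{4.3}$$

The function $\Psi(z)=\frac12\max_{b\in\mathcal M_2}\sum\{(1-b)z^2+\log b\}$ is convex and has $\hat g(z)$ as a subgradient. Since $\hat g$ is continuous, it is the gradient of $\Psi$. For the gradient of a convex function, (4.3) is equivalent to the Lipschitz bound with constant 2 [Nesterov (2004), Theorem 2.1.5]. □

Gaussian concentration now shows that, for every $g$, the root loss $\|\hat g-g\|$ exceeds its mean by $t$ with probability at most $e^{-t^2/8}$. The same is true of $\|1-\hat b\|$, the Frobenius norm of the selected smoothing matrix.

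## 5. Squared error

Let $J$ be the number of octaves $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain some $k_i$. Thus $J\le2+\log_2(k_n/k_1)$. Put

$$d=\lceil\log_3n\rceil,\qquad r=Jd,\qquad\Lambda=\tfrac92(r+6). \tag{5.1}$$

**Theorem 3.** *In model (2.1), for every $g\in\mathbb R^n$,*

$$E\|\hat g-g\|^2\le R^*(g)+\Lambda. \tag{5.2}$$

*Consequently, under the prior corresponding to any nonzero $b\in\mathcal M_1$, the Bayes risk of $\hat g$ is at most $\nu(b)+\Lambda$.*

For equally spaced cubic splines $\Lambda=O(\log^2n)$; see Remark A. If $k_n/k_1$ stays bounded, as in well-conditioned ridge regression, then $\Lambda=O(\log n)$. The second statement covers all the priors (2.7), however many components they have.

The proof has two steps. The first shows that $\mathcal M_2$ is nearly $r$-dimensional. It uses a rational function of the type introduced by Newman (1964); see Beckermann and Townsend (2017) for related approximations of Cauchy matrices.

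**Lemma 3.** *There is a subspace $V\subset\mathbb R^n$ of dimension at most $r$ such that each $b\in\mathcal M_2$ has an approximant $v\in V$ with $|v_i-b_i|\le b_i/n$ for all $i$. For the coordinates in a single octave, dimension $d$ suffices.*

**Proof.** The numbers $x_i=k_i^2$ lie in $J$ intervals $[t_j/2,2t_j]$. Define

$$N(x)=\prod_j(x+t_j)^d,\qquad B(x)=\prod_j\Big(\frac{x-t_j}{x+t_j}\Big)^d.$$

Then $|B|\le1$ on $[0,\infty)$ and $|B(x_i)|\le3^{-d}\le1/n$. For $\theta\ge0$, the polynomial $N(x)\{1-B(x)B(\theta)\}$ has degree at most $r$ and vanishes at $x=-\theta$. So

$$\frac{x}{x+\theta}\{1-B(x)B(\theta)\}$$

has the form $xp(x)/N(x)$ for a polynomial $p$ of degree less than $r$. Let $V$ consist of all functions of that form, evaluated at the $x_i$. We have approximated each filter $x/(x+\theta)$ with relative error $1/n$, and the zero filter lies in $V$. Mixing preserves the relative error. For a single octave use one $t_j$. □

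The second step follows the usual pattern of aggregation proofs, as in Bellec (2018), where a quadratic term absorbs the noise. Define the nonrandom vectors

$$W=Ew=1+g^2,\qquad\bar b=\hat b(W).$$

**Lemma 4.** *Let $\tilde b$ be a random element of $\mathcal M_2$. Suppose that, for a constant $0<\gamma\le1$ and a random variable $T\ge0$,*

$$\gamma\sum(\bar b-\tilde b)^2W\le\sum(\bar b-\tilde b)(w-W)+T. \tag{5.3}$$

*Then*

$$E\|(1-\tilde b)z-g\|^2\le E\,C(\tilde b)+n+\Lambda/\gamma+2ET.$$

**Proof.** The loss is $\|\varepsilon-\tilde bz\|^2=\|\varepsilon\|^2+C(\tilde b)-2\sum\tilde b(z\varepsilon-1)$. Since $E(z\varepsilon-1)=0$, its expectation is

$$n+E\,C(\tilde b)+2EZ,\qquad Z=\sum(\bar b-\tilde b)(z\varepsilon-1).$$

Put $u=(\bar b-\tilde b)\sqrt W$ and $\zeta=\{3g\varepsilon+2(\varepsilon^2-1)\}/\sqrt W$. By (5.3),

$$Z\le\langle u,\zeta\rangle-\gamma\|u\|^2+T.$$

The $\zeta_i$ are independent, with mean 0 and variance $(9g_i^2+8)/W_i\le9$.

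Let $P$ be the orthogonal projection onto $\sqrt W\,V$. Applying (3.5) at $W$ gives $\|\bar b\sqrt W\|^2\le n$. So Lemma 3 yields

$$\|u-Pu\|\le\|(\bar b+\tilde b)\sqrt W\|/n\le(2\sqrt n+\|u\|)/n.$$

Therefore

$$Z\le\|u\|\Big(\|P\zeta\|+\frac{\|\zeta\|}n\Big)-\gamma\|u\|^2+\frac{2\|\zeta\|}{\sqrt n}+T\le\frac1{4\gamma}\Big(\|P\zeta\|+\frac{\|\zeta\|}n\Big)^2+\frac{2\|\zeta\|}{\sqrt n}+T.$$

Now $E\|P\zeta\|^2\le9\min(r,n)$ and $E\|\zeta\|^2\le9n$. Hence $EZ\le9(r+3)/(4\gamma)+6+ET$, and $2EZ\le\Lambda/\gamma+2ET$. □

**Proof of Theorem 3.** Apply the first bound of Lemma 2 to the pair $(W,w)$. Since $\hat b\le1$, this gives (5.3) for $\tilde b=\hat b$, with $\gamma=1$ and $T=0$. Thus

$$E\|\hat g-g\|^2\le E\,C(\hat b)+n+\Lambda. \tag{5.4}$$

By Theorem 1, $E\,C(\hat b)+n\le R(b,g)$ for every $b\in\mathcal M_1$. This proves (5.2). Averaging over the prior gives the last statement. □

## 6. Lower bounds

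The remainder in (5.2) has the right order when the eigenvalues fill out their range.

**Theorem 4.** *Fix $0<\alpha<1$. Suppose there is an interval of length $\ell$, with $1\le\ell\le\log n$, in which every subinterval of length $n^{-\alpha}$ contains at least $n^\alpha$ of the numbers $\log k_i$. Then for $n\ge n_0(\alpha)$ every estimator $\tilde g$ in model (2.1) satisfies*

$$\sup_g\{E\|\tilde g-g\|^2-R^*(g)\}\ge\frac{\alpha\,\ell\log n}{800}. \tag{6.1}$$

*The same lower bound holds for its largest excess Bayes risk over the priors corresponding to $\mathcal M_1$.*

Equally spaced cubic splines satisfy the hypothesis for large $n$, with $\alpha=1/5$ and $\ell=\log n$ (Remark A). For them, the frequentist and empirical Bayes minimax excess risks both have order $\log^2n$, and mixture GML attains both orders.

**Proof.** We first find many splines that the data can tell apart. Put

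$$\eta=\frac{4\pi^2}{\alpha\log n},\qquad m=\lfloor\ell/\eta\rfloor\le\log^2n.$$

Let $\log\theta_1,\dots,\log\theta_m$ be spaced $\eta$ apart, starting at the left end of the interval. Let $H$ be the matrix with entries $H_{jl}=\theta_j/(\theta_j+\theta_l)$. Cauchy's formula for the inverse of the matrix $(1/(\theta_j+\theta_l))$ gives

$$|(H^{-1})_{jl}|=\frac{4\theta_j}{\theta_j+\theta_l}\,\beta_j\beta_l,\qquad\beta_j=\prod_{l\ne j}\frac{\theta_j+\theta_l}{|\theta_j-\theta_l|}.$$

Here

$$\log\beta_j\le2\sum_{l\ge1}\log\coth\frac{l\eta}2\le\frac2\eta\int_0^\infty\log\coth\frac x2\,dx=\frac{\pi^2}{2\eta}.$$

So the entries of $H^{-1}$ are at most $4n^{\alpha/4}$ in absolute value, and the least singular value of $H$ is at least $n^{-\alpha/4}/(4m)$.

In row $j$, replace each entry by $k_i/(k_i+\theta_l)$, for some $k_i$ with $0\le\log(k_i/\theta_j)\le n^{-\alpha}$. Each entry changes by at most $n^{-\alpha}$. For large $n$ the least singular value therefore stays above $n^{-\alpha/4}/(8m)$. By hypothesis we can do this at least $n^\alpha$ times with disjoint sets of indices $i$. It follows that the $n\times m$ matrix

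$$X_{il}=\frac1{4m}\,\frac{k_i}{k_i+\theta_l}$$

satisfies, for large $n$,

$$X'X\succeq\frac{n^{\alpha/2}}{(32m^2)^2}\,I\succeq I. \tag{6.2}$$

For $\tau\in[-1,1]^m$ let $b^\tau=\frac12+X(1+\tau)$. This filter belongs to $\mathcal M_1$ and is at least $\frac12$ in every coordinate. Draw the $\tau_l$ independently from the density $\cos^2(\pi\tau_l/2)$, and then draw $g$ from the prior corresponding to $b^\tau$. Since $E(g\mid z,\tau)=(1-b^\tau)z$,

$$E\|\tilde g-g\|^2-E\,R(b^\tau,g)=E\|\tilde g-(1-b^\tau)z\|^2\ge\sum_iE\,z_i^2\delta_i^2, \tag{6.3}$$

where $\delta_i=b_i^\tau-E(b_i^\tau\mid z)$.

We bound this by the van Trees argument [Gill and Levit (1995)]. Let $\psi$ be the gradient in $\tau$ of the log joint density of $(z,\tau)$. The prior has Fisher information $\pi^2I$, so by (6.2)

$$\mathcal I=E\psi\psi'=\tfrac12E\,X'\operatorname{diag}(b^\tau)^{-2}X+\pi^2I\preceq(2+\pi^2)X'X.$$

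Write $x_i'$ for the $i$th row of $X$. The prior density vanishes on the boundary, so integration by parts in $\tau$ gives $E(\delta_i\psi\mid z)=-x_i$. Apply the Cauchy–Schwarz inequality to $|z_i|\delta_i$ and $x_i'\mathcal I^{-1}\psi$:

$$E\,z_i^2\delta_i^2\ge(E|z_i|)^2\,x_i'\mathcal I^{-1}x_i\ge\frac2\pi\,x_i'\mathcal I^{-1}x_i.$$

Hence (6.3) is at least $2m/\{\pi(2+\pi^2)\}>m/19$, which exceeds the right side of (6.1) for large $n$. This proves the Bayes assertion. The frequentist one follows because $R^*(g)\le R(b^\tau,g)$. □

Mixing alone does not remove the bias of GML. The penalty has to be squared.

**Theorem 5.** *For equally spaced cubic splines and $0<q<2$, let $\hat g^{(q)}$ be defined by (3.1) with $\mathcal M_q$ in place of $\mathcal M_2$. For each $n$ there is a $g$ such that*

$$E\|\hat g^{(q)}-g\|^2\ge\frac{n-1}8,\qquad\text{while}\qquad\min_\lambda R(b_\lambda,g)=O\big(n^{(4q+1)/9}\big)=o(n).$$

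**Proof.** Let $\kappa=k_n/k_1$, which is $O(n^4)$ by Remark A. Take $g_1=(2n\kappa^q)^{1/2}$ and $g_i=0$ for $i>1$.

Every $b\in\mathcal M_q$ has $b_i\le\kappa^qb_1$, and (3.5) holds for $\mathcal M_q$ by the same argument as before. On the event $\varepsilon_1\ge0$, the fitted filter therefore has all coordinates at most $\kappa^qn/w_1\le\frac12$. The loss is then at least $\sum_{i>1}\varepsilon_i^2/4$, which gives the first bound.

Next choose $\lambda$ so that $\lambda k_1=t^{-4}$. Since $k_i/k_1$ has order $i^4$, we get $R(b_\lambda,g)\le g_1^2t^{-8}+O(t)$. Take $t=g_1^{2/9}$. □

## 7. Estimated $\sigma^2$

Suppose that an estimate $\tilde\sigma^2>0$ is substituted for $\sigma^2$. With $s=\tilde\sigma^2/\sigma^2$, the fitted filter becomes $\tilde b=\hat b(w/s)$. The estimate may be biased and may depend on $y$ in any way.

**Theorem 6.** *In model (2.1), for every $g$,*

$$E\|(1-\tilde b)z-g\|^2\le R^*(g)+2\Lambda+7n\,E(s-1)^2. \tag{7.1}$$

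**Proof.** Apply the first bound of Lemma 2 to $(W,w/s)$ and multiply by $s$. With $\rho=\tilde b/\bar b$, the result rearranges to

$$\sum\bar bW\,\frac{(1-\rho)(s-\rho)}\rho\le\sum(\bar b-\tilde b)(w-W). \tag{7.2}$$

For all positive $\rho$ and $s$ we claim that

$$\frac{(1-\rho)(s-\rho)}\rho\ge\frac{(1-\rho)^2}{2\max(1,\rho)}-\frac32(s-1)^2.$$

If $\rho\ge1$, or if $\rho<1$ and $s\ge\rho$, this follows from $2(1-\rho)(s-\rho)\ge(1-\rho)^2-(s-1)^2$. If $s<\rho<1$, it follows because $1-\rho$ and $1-s/\rho$ are both at most $1-s$.

Also $\bar b(1-\rho)^2/\max(1,\rho)\ge(\bar b-\tilde b)^2$, and $\sum\bar bW\le n$. So (7.2) gives (5.3) with $\gamma=\frac12$ and $T=\frac32n(s-1)^2$.

Now let $b\in\mathcal M_1$ and $v=\tilde b-b$. Theorem 1, applied at $w/s$, implies for the criterion $C$ computed at $w$ that

$$C(\tilde b)-C(b)\le\sum\{2(s-1)v-sv^2\}\le4n(s-1)^2.$$

For the last step, bound each term by $(s-1)^2/s$ if $s\ge\frac12$ and by $2(1-s)$ otherwise. Lemma 4 completes the proof. □

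For example, in the spirit of Efron's Section 8, estimate $\sigma^2$ by the mean square of the last $\lceil n/2\rceil$ coordinates of $U'y$. If $\beta$ is the average of $g_i^2$ over those coordinates, then

$$nE(s-1)^2\le4+8\beta+n\beta^2.$$

This is bounded whenever the total of those $g_i^2$ is $O(\sqrt n)$.

## 8. A check on ordinary GML

When the spline prior is right, we would prefer to keep the ordinary GML estimate $\hat\lambda=\operatorname{argmin}_\lambda G(b_\lambda)$. The right side of (3.7) tells us when this is safe. GML can do badly on the $C_p$ scale only if its own likelihood strongly prefers a mixture.

**Theorem 7.**

(a) *In model (2.1), let $\tilde b$ be any data-dependent filter with values in $\mathcal M_1\cup\{\hat b\}$. For every $g$,*

$$E\|(1-\tilde b)z-g\|^2\le R^*(g)+4\Lambda+4E\,D(\tilde b). \tag{8.1}$$

(b) *If $g$ is drawn from the spline prior corresponding to $b_\lambda$, for any $0<\lambda\le\infty$, then $E\,D(b_{\hat\lambda})\le40\Lambda$.*

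**Proof.** Part (b) is proved in Remark B. For (a), let $0\ne h\in\mathcal M_2$, and put $v=h-\hat b$ and $m=(h+\hat b)/2$. Using $m$ in (3.3) gives $\langle e,v^2/m\rangle\le2\langle e,v\rangle$. By (3.2) and (3.6),

$$\sum v^2w\le\sum\frac{v^2w}m\le2\langle e,v\rangle+2\sum\frac{v^2}{\hat b\max(h,\hat b)}\le4D(h). \tag{8.2}$$

This holds for any nonnegative vector in place of $w$. Apply it at $W$, writing $G_W$ for the criterion there:

$$\tfrac14\sum(\bar b-\tilde b)^2W\le G_W(\tilde b)-G_W(\bar b)=G(\tilde b)-G(\bar b)+\sum(\bar b-\tilde b)(w-W).$$

Since $G(\bar b)\ge G(\hat b)$, condition (5.3) holds with $\gamma=\frac14$ and $T=D(\tilde b)$. By (3.7), $C(\tilde b)\le C(b)+2D(\tilde b)$ for every $b\in\mathcal M_1$. Lemma 4 now gives (8.1). □

Consider the rule that reports ordinary GML unless its deviance exceeds a threshold $t$, and reports mixture GML otherwise. Its risk is at most $R^*(g)+4\Lambda+4t$ for every $g$. Under the spline prior it coincides with ordinary GML with probability at least $1-40\Lambda/t$.

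## 9. Remarks and summary

**A. Equally spaced cubic splines.** Take $n+2$ equally spaced design points. Let $L$ be the $n\times n$ tridiagonal matrix with rows $(-1,2,-1)$. Up to a scale factor, which does not affect $\mathcal M_q$, the penalty is

$$K=Q(I-L/6)^{-1}Q',$$

where $Q'$ takes second differences [Green and Silverman (1994), Section 2.1]. The matrix $Q'Q$ equals $L^2$ with 1 added to its first and last diagonal entries. Interlacing for this rank-two perturbation gives

$$\kappa_i\le k_i\le\kappa_{i+2},\qquad\kappa_i=\frac{t_i^2}{1-t_i/6},\qquad t_i=4\sin^2\frac{\pi i}{2n+2}.$$

The upper bound applies for $i\le n-2$, and $k_i\le48$ always. So $k_i$ has order $(i/n)^4$ uniformly in $i$, and $J=O(\log n)$.

The derivative of $\log\kappa_i$ with respect to $i$ is at most $8/i$. Hence $\log(k_{i+1}/k_i)\le24/i$ for $i\le n-3$. For $\sqrt n\le i\le n-3$, the numbers $\log k_i$ thus span an interval of length $2\log n-O(1)$, with gaps at most $24/\sqrt n$. This verifies the hypothesis of Theorem 4 with $\alpha=1/5$ and $\ell=\log n$, for large $n$.

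**B. Proof of Theorem 7(b).** Let $\chi=b_\lambda w$, a vector of independent $\chi_1^2$ variables, and let $\rho=\hat b/b_\lambda$. Then

$$D(b_{\hat\lambda})\le D(b_\lambda)=\sum\{\log\rho-(\rho-1)\chi\}.$$

We bound the contribution of one octave. Suppose it has $m$ coordinates, and restrict all vectors to them. For $k_i\le k_j\le2k_i$, every nonzero $b\in\mathcal M_2$ has $1\le b_j/b_i\le4$. So with $t=\max_i\rho_i$ we have $t/4\le\rho\le t$.

First suppose $t\le64$. The contribution is at most

$$\langle\rho-1,1-\chi\rangle-\|\rho-1\|^2/128.$$

By Lemma 3, $\rho-1$ is within $65/n$ in each coordinate of a fixed subspace of dimension at most $d$. If $P$ is the projection onto that subspace, the display is at most

$$32\|P(1-\chi)\|^2+65\sqrt m\,\|1-\chi\|/n.$$

This has expectation at most $64d+92$.

Next suppose $t>64$, and let $\bar\chi$ be the average of the $\chi_i$. The contribution is at most $m(\log t-t\bar\chi/5)$. This is negative if $\bar\chi\ge\frac12$, and otherwise it is at most $2m\log(1/\bar\chi)$. For $x\le\frac12$, Chernoff's bound gives

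$$\operatorname{Prob}\{\bar\chi\le x\}\le(xe^{1-x})^{m/2}\le x^{m/8}.$$

So $2m\log(1/\bar\chi)\,1\{\bar\chi<\frac12\}$ has expectation at most 16.

Summing over octaves, $E\,D(b_{\hat\lambda})\le J(64d+108)\le172r\le40\Lambda$. □

**C. Mixtures versus single splines.** For equally spaced cubic splines take $g_i^2=(k_n/k_i)^{1/2}$. The best of all filters is $b^*=1/W$, which lies in $\mathcal M_1$ by (2.7), and

$$R(b_\lambda,g)-R^*(g)=\sum W(b_\lambda-b^*)^2.$$

The logits of $b_{\lambda i}$ and $b_i^*$ differ by $\log(\lambda\sqrt{k_nk_i})$. Fix $\delta>0$ so small that $\sqrt{k_i}$ differs by a factor of at least 4 between the index ranges $[\delta n,2\delta n]$ and $[n/2,n]$. Whatever $\lambda$ is, the logits differ by at least $\log2$ throughout one of these ranges. On both ranges $b^*$ is bounded away from 0 and 1. So every single spline has excess risk of order $n$, while mixture GML has excess risk $O(\log^2n)$.

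**D. The posterior risk.** From (3.4) and (3.5), $\sum\hat b^2w\le\sum\hat b$, and so $C(\hat b)+n\le\nu(\hat b)$. By (5.4),

$$E\|\hat g-g\|^2\le E\,\nu(\hat b)+\Lambda\qquad\text{for every }g.$$

Now $\nu(\hat b)$ is the total posterior variance in the fitted model. On average it cannot understate the true risk by more than $\Lambda$, though it may overstate it.

**E. Generalized cross-validation.** Suppose there are also $N\ge1$ pure error coordinates, with sum of squares $S>0$. With $v=U'y$, put

$$\mathrm{RSS}(b)=S+\sum b^2v^2,\qquad t(b)=N+\sum b,\qquad \mathrm{GCV}(b)=\mathrm{RSS}(b)/t(b)^2.$$

Follow Wahba in maximizing the likelihood jointly over $\sigma^2$ and $b$, now with $b\in\mathcal M_2$. Stationarity in $\sigma^2$ and (3.4) give $\mathrm{RSS}(\hat b)=\hat\sigma^2t(\hat b)$. For $b\in\mathcal M_1$, (3.8) and the Cauchy–Schwarz inequality give

$$\mathrm{RSS}(b)/\hat\sigma^2\ge N+\sum b^2/\hat b\ge t(b)^2/t(\hat b).$$

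Hence $\mathrm{GCV}(\hat b)\le\mathrm{GCV}(b)$ on every such data set.

**F. Nonnormal errors.** Lemma 4 uses normality only to get $\operatorname{var}\langle u,\zeta\rangle\le9\|u\|^2$ for fixed $u$. Suppose instead that the errors in $y$ are independent, with mean zero, variance $\sigma^2$ and fourth moments at most $m_4\sigma^4$. A centered quadratic form in the standardized errors has variance at most $m_4+1$ times its squared Frobenius norm. This gives $\operatorname{var}\langle u,\zeta\rangle\le(13+4m_4)\|u\|^2$. So (5.2), (7.1) and (8.1) remain true with $\Lambda$ multiplied by $(13+4m_4)/9$.

**G. Computation.** The optimization has the convex geometry familiar from mixture likelihoods [Lindsay (1983)], although here we mix precisions rather than densities. For a trial value $b$, convexity gives $D(b)\le\max_h\langle w-1/b,\,b-h\rangle$. The maximum need only be taken along the curve in (2.5), so a one-dimensional search certifies the global optimum.

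**H. Limitations.** The constants are crude. At the sample size 61 of Efron's example, $\Lambda$ exceeds $n$, so Theorem 3 says nothing useful there, although Theorems 1 and 2 apply in full. We report no simulations. Mixture GML fits more parameters than ordinary GML, and we do not claim that it is as efficient under the spline prior. Throughout, the smoothers share one set of eigenvectors and the error is measured at the design points.

**Summary.**

1. Mixtures of splinelike smoothers form a normal-theory empirical Bayes model that is convex in both its natural and its expectation parameters.
2. For known $\sigma^2$, maximum likelihood in this model has no reversals and depends on the data in a 2-Lipschitz way.
3. With the penalty squared, the likelihood fit scores at least as well as every mixture of the original smoothers, on every data set and by every criterion $Q_p$ from GML to $C_p$.
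4. Under normal errors its excess risk over the best such mixture is $O(J\log n)$ for every signal. For equally spaced cubic splines this is the minimax order $\log^2n$, and no lower power of the penalty will do.
5. The likelihood ratio between ordinary and mixture GML bounds what can be lost by keeping the ordinary estimate.
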